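# Nearly Linear Hardness of Approximation for Network Construction

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Network Construction problem we are given $n$ vertices and $r$ subsets of them, and we must buy a cheapest set of edges under which every subset induces a connected graph. Angluin, Aspnes and Reyzin proved an $\Omega(\log n)$ hardness of approximation bound, gave an $O(\log r)$-approximation, and left open the gap between the two, which can be as wide as $\log n$ against $n$. We show that their algorithm is nearly optimal. Under the Exponential Time Hypothesis, no polynomial time algorithm achieves ratio $n/(\log n)^{c\log\log n}$, for an absolute constant $c$, even when every edge costs 1. More generally, for instances with $r\le 2^{n^\alpha}$ the optimal ratio is $n^\alpha$ up to the same factor. Assuming only P≠NP, we rule out every $O(\log n)$-approximation, and we show that a polynomial time gap reduction cannot do better unless 3SAT has subexponential algorithms.

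**Keywords** network optimization · connectivity constraints · hardness of approximation · list recovery

## 1 Introduction

Suppose that the users of a messaging service subscribe to topics, and that a message may be relayed only by subscribers to its topic. The operator must install links so that the subscribers to each topic form a connected subgraph. One link serves every topic that its endpoints share, so a good design may be far cheaper than a separate tree for each topic.

If every user needs some link, then every design has between $n/2$ and $\binom n2$ links, and linking all pairs is within a factor $n$ of optimal. With few topics, a greedy design does much better. With many topics, its guarantee deteriorates to that of linking all pairs. We ask whether this can be avoided, and find that it essentially cannot.

### 1.1 Past Work

Korach and Stern [18, 19] studied instances that can be satisfied by a tree and asked about general graphs. The work closest to ours is that of Angluin, Aspnes and Reyzin [1]. Their Theorem 1 states that, unless P=NP, the approximation ratio with uniform costs is $\Omega(\log n)$. Their Theorem 2 gives a greedy $O(\log r)$-approximation for arbitrary costs. The gap for superpolynomial $r$ is the first of their open problems. The uniform cost problem is also studied as Minimum Topic-Connected Overlay, by Chockler et al. [6] and Hosoda et al. [15]. Jansson et al. [17] treat constraints of bounded size.

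Stronger bounds are implicit in work on Set Cover with $m$ sets and a very large universe. Nelson [21] proved hardness $2^{\log^{1-o(1)}m}$ under a superpolynomial time assumption. Bonnet et al. [5] obtained $m^{\gamma}$, for some $\gamma>0$, from the Exponential Time Hypothesis together with the Projection Games Conjecture. These bounds transfer through the reduction of [1], which uses $n=m^4$ vertices. However, Set Cover has an $O(\sqrt m)$-approximation [21]. So a reduction that preserves the gap and gives each set its own vertex cannot pass $\sqrt n$.

Our proof borrows several ideas.

- Soundness against short lists of answers appears in Dinur and Safra [8] and Barto and Kozik [2].
- Using a few rows of a matrix to identify its columns is due to Gopalan et al. [11]. Hemenway et al. [14] made this local and combined it with an outer locally decodable code.
- Relaxed decoding through nested blocks is due to Ben-Sasson et al. [3]; see also Kumar and Mon [20]. Square-root recursion is used for short proofs by Ben-Sasson and Sudan [4].
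- We use extractors as samplers, following Zuckerman [27], and hypercube routes with a random endpoint, following Valiant and Brebner [26].
- Imposing every constraint that all intended solutions meet resembles the forcing batches of Doron-Arad and Naor [9].

The new steps are a recursion in which the number of candidate proofs does not grow from level to level, and an embedding of the resulting verifier into a network with nearly linearly many vertices.

### 1.2 Preliminaries

An instance of **Uniform Cost Network Construction** consists of a set $V$ of $n$ vertices and distinct **constraints** $S_1,\dots,S_r\subseteq V$. An edge set $E$ is **feasible** if each $S_i$ induces a connected subgraph of $(V,E)$. We write OPT for the least size of a feasible set. Our lower bounds also hold for arbitrary costs, which include uniform costs as a special case.

The constraints are listed explicitly, so polynomial time means polynomial in $n$ and $r$. Since $r\le 2^n$, the greedy ratio is always $O(n)$. Approximation guarantees need only hold for sufficiently large $n$.

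By the Sparsification Lemma [16], the **Exponential Time Hypothesis** (ETH) implies that 3SAT with $s$ clauses cannot be decided in time $2^{o(s)}$. We assume throughout that $s$ is sufficiently large. Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and

$$\mu(n)=(\log n)^{\log\log n}.$$

This function eventually exceeds every fixed power of $\log n$, and it is $n^{o(1)}$. Circuits have fan-in two, and their size counts inputs and outputs.

### 1.3 Our Results

In Section 2 we prove the main theorem. Under ETH, the optimal approximation ratio lies between $n/\mu(n)^{O(1)}$ and $O(n)$. For instances with $r\le 2^{n^\alpha}$, it lies between $n^\alpha/\mu(n)^{O(1)}$ and $O(n^\alpha)$. The proof relies on a verifier for 3SAT, which we construct in Section 3.

In Section 4 we return to the hypothesis P≠NP used in [1]. We prove hardness $C\log n$ for every constant $C$, and we explain why going further calls for a stronger hypothesis.

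## 2 Offline Network Construction

**Theorem 1** *There is an absolute constant $c$ such that the following holds under ETH. For every rational $\alpha\in(0,1]$, no polynomial time algorithm approximates **Uniform Cost Network Construction** within a factor $n^\alpha/\mu(n)^c$ on instances with $r\le 2^{n^\alpha}$. In particular, the unrestricted problem has no polynomial time approximation within*

$$\frac{n}{(\log n)^{c\log\log n}}.$$

We first state two tools, and then give the reduction.

### 2.1 Verifiers and Extractors

A **verifier** has a set of **cells** and an alphabet of **symbols**. A uniformly random **seed** determines a nonempty set of cells to read and a test to apply to their contents. A **literal** is a pair (cell, symbol). A **labeling** assigns one symbol to each cell in some set of cells. It is **within** a set $M$ of literals if all its literals belong to $M$.

The following verifier stays sound when a prover prepares polynomially many literals and chooses among them after seeing the seed.

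**Theorem 2** *From a 3CNF formula $\varphi$ with $s$ clauses, one can construct in polynomial time a polynomial time verifier with $K$ cells, where $s\le K\le s\mu(s)^{O(1)}$. Its symbols and seeds have $(\log s)^{O(1)}$ bits, it reads at most $Q=\mu(s)^{O(1)}$ cells, and it has these properties.*

1. *If $\varphi$ is satisfiable, some labeling of all the cells is accepted on every seed.*
2. *If $\varphi$ is unsatisfiable and $M$ is any set of at most $s^5$ literals, then on at least $3/4$ of the seeds, no labeling within $M$ of the cells read is accepted.*

We prove Theorem 2 in Section 3. The second tool is the explicit extractor of [12], with output length half the min-entropy.

**Theorem 3 (Guruswami, Umans and Vadhan [12])** *For integers $\nu\ge 2m>0$ and $0<\varepsilon<1$, there is a map $\mathrm{Ext}:\{0,1\}^\nu\times[\Delta]\to\{0,1\}^m$, with $\Delta=(\nu/\varepsilon)^{O(1)}$, computable in time polynomial in $\nu/\varepsilon$, with the following property. If $\omega$ is uniform on a set of at least $2^{2m}$ strings, and $y$ is independent and uniform in $[\Delta]$, then $\mathrm{Ext}(\omega,y)$ is within statistical distance $\varepsilon$ of uniform.*

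### 2.2 The Reduction

The network has a side $A$ that represents cells and a side $B$ shared by all of them. A vertex of $A$ announces its symbol through a few edges to $B$. Each constraint consists of a part in $A$ and a part in $B$, and in effect it demands one edge between the two.

The parts must themselves be connected cheaply. Cliques would cost too much. A hub would also fail, since joining it to the whole opposite side would satisfy every constraint. We use hypercubes instead.

**Lemma 1** *Given a 3CNF formula $\varphi$ with $s$ clauses and a power of two $q$ with $2\le q\le s$, one can compute, in time $2^{O(q)+\mu(s)^{O(1)}}$, an instance of **Uniform Cost Network Construction** and numbers $k_{\rm yes},k_{\rm no}$ such that*

$$s\le n\le s\mu(s)^{O(1)},\qquad \log r\le q+\mu(s)^{O(1)},\qquad k_{\rm no}/k_{\rm yes}\ge q/\mu(s)^{O(1)}.$$

*If $\varphi$ is satisfiable then $\mathrm{OPT}\le k_{\rm yes}$. Otherwise $\mathrm{OPT}>k_{\rm no}$.*

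*Proof* Take the verifier of Theorem 2.

*Vertices.* Let $b$ be the least integer with $2^b\ge K(Q+1)$, and let $m=\log q\le b$. The vertex set is the disjoint union of $A=\{0,1\}^b$ and $B=\{0,1\}^m$.

For each cell $e$, compute the probability $p_e$ that it is read, by enumerating seeds. Designate $\lfloor Kp_e\rfloor+1$ vertices of $A$ as **copies** of $e$, using disjoint sets for different cells. There is room because $\sum_e p_e\le Q$.

Put

$$D=Q(b+1),\qquad \varepsilon=\frac1{3D}.$$

Represent literals by distinct strings of a common length $\nu=(\log s)^{O(1)}$, with $\nu\ge2m$. For a literal $\omega$, let $\Gamma(\omega)$ be the sequence $(\mathrm{Ext}(\omega,y))_{y\in[\Delta]}$ of vertices of $B$. Here $\Delta=\mu(s)^{O(1)}$.

Say that $R\subseteq B$ **captures** $\omega$ if more than $2\varepsilon\Delta$ entries of $\Gamma(\omega)$ lie in $R$. Then

$$|R|\le\varepsilon q\quad\Longrightarrow\quad R\text{ captures fewer than }q^2\text{ literals}. \tag{1}$$

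Otherwise the uniform distribution on the captured literals would contradict Theorem 3.

*Constraints.* For vertices $a,v$ of a hypercube of dimension $d$, the **route** from $a$ to $v$ consists of the vertices

$$(v_1,\dots,v_i,a_{i+1},\dots,a_d),\qquad 0\le i\le d.$$

A route is connected in the hypercube. If $v'$ lies on the route from $a$ to $v$, then that route contains the route from $a$ to $v'$.

A **frame** consists of a seed $\rho$, one copy of each cell read on $\rho$, and a root $a\in A$. Its vertex set $W\subseteq A$ is the union of the routes from $a$ to the chosen copies. Thus $W$ is nonempty, is connected in the hypercube on $A$, and has at most $D$ vertices.

For every frame, we impose the constraint $W\cup U$ for every nonempty $U\subseteq B$ such that

- **(i)** $U$ induces a connected subgraph of the hypercube on $B$, and
- **(ii)** every accepted labeling of the cells read on $\rho$ has a literal $\omega$ for which some entry of $\Gamma(\omega)$ lies in $U$.

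There are $2^{\mu(s)^{O(1)}}$ frames and $2^q$ choices of $U$. Condition (ii) is checked by enumerating $2^{\mu(s)^{O(1)}}$ labelings. This gives the bounds on time and on $r$. Set

$$k_{\rm yes}=|A|(b+\Delta),\qquad k_{\rm no}=\frac{Kq}{6D(b+1)^2}.$$

Since $K\le |A|<2K(Q+1)$, the bounds on $n$ and on $k_{\rm no}/k_{\rm yes}$ follow.

*The satisfiable case.* Let $\sigma$ be a labeling accepted on every seed. Buy both hypercubes, which together have at most $|A|b$ edges. For each cell $e$, join every copy of $e$ to all entries of $\Gamma(e,\sigma(e))$. The total is at most $k_{\rm yes}$. In each constraint $W\cup U$, both $W$ and $U$ are connected, and (ii) applied to $\sigma$ supplies an edge between them.

*The unsatisfiable case.* Let $E$ be any set of at most $k_{\rm no}$ edges. We find a constraint that it violates.

For $v\in A$, let $R_v$ be its set of neighbors in $B$. For $z\in B$, define the **shadow**

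$$R_v^z=\{y\in B:\text{ the route from }z\text{ to }y\text{ meets }R_v\}.$$

It contains $R_v$. When $z$ and $y$ are independent and uniform, each of the $m+1$ terms of their route is uniform. So the mean of $|R_v^z|$ over $z$ is at most $(b+1)|R_v|$, and Markov's inequality gives

$$\Pr_z\big[\,|R_v^z|>\varepsilon q\,\big]\le \frac{3D(b+1)|R_v|}{q}. \tag{2}$$

Let $M$ consist of all literals captured by some shadow of size at most $\varepsilon q$, over all $v$ and $z$. This set is determined by $E$. By (1), $|M|\le |A|\,q\cdot q^2\le s^5$.

Now choose a random frame by taking a uniform seed, a uniform copy of each cell read, and an independent uniform root. A given copy of $e$ is chosen with probability $p_e/(\lfloor Kp_e\rfloor+1)\le1/K$.

For $v$ to be term $i$ of one of the routes, two independent events must occur. One of the $2^{b-i}$ vertices sharing its first $i$ bits must be a chosen copy, and the root must share its last $b-i$ bits. Hence

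$$\Pr[v\in W]\le\sum_{i=0}^b\frac{2^{b-i}}K\,2^{-(b-i)}=\frac{b+1}K. \tag{3}$$

Choose $z\in B$ uniformly and independently of the frame. By (2) and (3), the probability that some $v\in W$ has $|R_v^z|>\varepsilon q$ is at most

$$\frac{3D(b+1)^2}{Kq}\sum_{v\in A}|R_v|\le\frac12.$$

By Theorem 2, the probability that the seed admits an accepted labeling within $M$ is at most $1/4$. Fix a frame and a vertex $z$ for which neither event occurs, and let

$$U=B\setminus\bigcup_{v\in W}R_v^z.$$

Then $|U|\ge q-D\varepsilon q>0$. We check that $W\cup U$ is one of our constraints.

For (i), let $y\in U$. The route from $z$ to $y$ avoids every $R_v$ with $v\in W$. So does the route from $z$ to any vertex on it. The whole route therefore lies in $U$, and $U$ is connected through $z$.

Suppose (ii) fails. Then there is an accepted labeling in which every literal $\omega$ has all entries of $\Gamma(\omega)$ in $\bigcup_{v\in W}R_v^z$. One of these at most $D$ shadows contains at least $\Delta/D=3\varepsilon\Delta$ of the entries, and so captures $\omega$. That shadow has size at most $\varepsilon q$, so $\omega\in M$. The labeling is thus within $M$, contrary to our choice of frame.

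So $W\cup U$ is a constraint. Both parts are nonempty, and $E$ has no edge between them because $R_v\subseteq R_v^z$. Hence $E$ is infeasible. □

*Proof (of Theorem 1)* Apply Lemma 1 with $q$ the largest power of two not exceeding $s^\alpha/\lceil\log s\rceil$. For large $s$ we have $\log r\le s^\alpha\le n^\alpha$. Since $s\le n\le s\mu(s)^{O(1)}$, there is an absolute constant $c$ such that

$$k_{\rm no}/k_{\rm yes}\ge n^\alpha/\mu(n)^c.$$

An algorithm with ratio $n^\alpha/\mu(n)^c$ then returns at most $k_{\rm no}$ edges exactly when $\varphi$ is satisfiable. If it runs in time polynomial in $n$ and $r$, the whole procedure decides 3SAT in time $2^{O(q)+\mu(s)^{O(1)}}=2^{o(s^\alpha)}$. This contradicts ETH. □

For a given $\alpha$, the proof needs only that 3SAT has no $2^{o(s^\alpha)}$ time algorithm.

## 3 Verifier Construction

We now prove Theorem 2. The plan is to store a long string in small cells so that any polynomial-size set of literals behaves like a polynomial-size list of strings. An ordinary probabilistically checkable proof can then be tested against the whole list at once.

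### 3.1 Codes and Proofs of Proximity

We use three published results. In the first, arbitrary message lengths and the prefix property are obtained by padding and by prepending the message.

**Theorem 4 (Spielman [25])** *There are constants $c_0>1>\delta_0>0$ and, for each $k\ge1$, an encoding $x\mapsto\hat x$ from $k$ bits to $\hat k\le c_0k$ bits, with the following properties. The string $x$ is a prefix of $\hat x$. Distinct codewords differ in at least $\delta_0k$ positions. An encoding circuit of size $O(k)$ can be built in polynomial time.*

**Theorem 5 (Ben-Sasson and Sudan [4]; see also [3, 7])** *Fix $\delta>0$. Given a Boolean circuit $C$ of size at most $S$, one can construct in polynomial time a nonadaptive polynomial time checker that probes an input $y$ and a proof of $S(\log S)^{O(1)}$ bits. It uses $(\log S)^{O(1)}$ random bits and probes. If $C(y)=1$, some proof is always accepted. If $y$ differs in more than a $\delta$ fraction of its positions from every string accepted by $C$, then every proof is rejected with probability at least $1/2$.*

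In the latter case we call $y$ **far** from $C$. If $C$ accepts nothing, every input is far from it.

The third result is the expansion theorem of [12] for Parvaresh–Vardy codes [22], with powering parameter 2.

**Theorem 6 (Guruswami, Umans and Vadhan [12])** *Let $\mathbb F$ be a field of order $g$, let $\Phi$ be irreducible of degree $k$ over $\mathbb F$, and let $d\ge1$. For a polynomial $f$ of degree less than $k$ and $y\in\mathbb F$, put*

$$h_y(f)=\big((f^{2^i}\bmod\Phi)(y)\big)_{i=0}^{d-1}.$$

*Every set $Z$ of at most $2^d$ such polynomials satisfies*

$$\big|\{(y,h_y(f)):y\in\mathbb F,\ f\in Z\}\big|\ge\big(g-(k-1)d\big)|Z|.$$

We begin with a version of the relaxed decoding construction of [3]. The symbol $\bot$ means that a procedure declines to answer.

**Lemma 2** *Let $F:\{0,1\}^k\to\{0,1\}^\ell$ be given by a circuit of size at most $S$. There are an encoding $\pi:\{0,1\}^k\to\{0,1\}^P$, with $P\le S(\log S)^{O(1)}$, and a nonadaptive decoder with the following properties. Given the circuit and $j\in[\ell]$, the decoder runs in polynomial time, uses $(\log S)^{O(1)}$ random bits and probes, and returns $0$, $1$ or $\bot$.*

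1. *On $\pi(x)$ it always returns $F(x)_j$.*
2. *For every $\pi^*\in\{0,1\}^P$ there is a string $x(\pi^*)$ such that, for every $j$, the decoder on $\pi^*$ returns $1-F(x(\pi^*))_j$ with probability at most $1/2$.*

*Proof* Pad the output so that $\ell$ is a power of two, and arrange the dyadic intervals of $[\ell]$ in a binary tree. For each interval $I$, the string $\pi(x)$ has a **block** holding the codeword of $F(x)|_I$ from Theorem 4. It also holds proofs from Theorem 5, with $\delta=\delta_0/(7c_0)$, of these statements:

- The root block is the codeword of $F(x)$ for some $x$. For this statement, we place a codeword $\hat x$, repeated $\lceil \ell/k\rceil$ times, beside $\lceil k/\ell\rceil$ virtual copies of the root block. The circuit reads $x$ from the prefix of $\hat x$ and checks the whole string by re-encoding. For this one checker we use proximity parameter $\delta_0/(9c_0)$.
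- For each nonroot $I$ with parent $I'$, the blocks of $I'$ and $I$ are the codewords of some string and of its restriction to $I$. This has a circuit of size $O(|I|)$, again by re-encoding.

A probe to a virtual copy is answered from the root block itself. The interval lengths sum to $\ell(\log\ell+1)$, so $P\le S(\log S)^{O(1)}$.

Say that the block of $I$ is **near** a string $y$ if it differs from $\hat y$ in fewer than $\delta_0|I|/2$ positions. A block is near at most one string. The decoder runs the checkers along the path from the root to the leaf $j$, and reads the entire leaf block. If all accept and the leaf block is near a bit, it returns that bit. Otherwise it returns $\bot$. Property 1 is immediate.

For property 2, suppose first that the input to the root checker is far from its circuit. Then the decoder returns $\bot$ with probability at least $1/2$, and any choice of $x(\pi^*)$ works.

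Otherwise, put $J=\lceil k/\ell\rceil$. The input to the root checker has length at most $c_0(\ell+k)+c_0J\ell\le3c_0J\ell$. It therefore differs from a valid input in at most $\delta_0J\ell/3$ positions. An error in the root block is counted $J$ times, so that block is near $F(x)$ for some $x$. Fix this $x$ as $x(\pi^*)$.

If a pair of blocks on the path to $j$ is far from its circuit, the decoder again returns $\bot$ with probability at least $1/2$. If none is, each pair differs from a valid pair in at most $3c_0|I|\delta<\delta_0|I|/2$ positions. By induction down the path, the block of $I$ is near $F(x)|_I$. The decoder then returns $F(x)_j$ or $\bot$. □

### 3.2 Storing a String

Fix a large integer $N$, and put $\lambda=\lceil\log N\rceil$ and $L=2^{5\lambda}$.

A **store** for $k$-bit strings consists of $K$ cells, a labeling $\sigma_x$ of all the cells for each $x\in\{0,1\}^k$, and a **reader**. Given a seed and an index $i\in[\hat k]$, the reader looks at a set of cells determined by these two inputs and returns $0$, $1$ or $\bot$. We allow labelings of only some cells, and the reader returns $\bot$ if it needs an unlabeled one. We require two properties.

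- **(S1)** On $\sigma_x$, the reader returns $\hat x_i$ for every seed and every $i$.
- **(S2)** For every set $M$ of at most $L$ literals, there is a list $\Lambda\subseteq\{0,1\}^k$, with $1\le|\Lambda|\le L$, for which a random seed is good with probability at least $1-K/N^3$. A seed is **good** if, for every labeling $\sigma$ within $M$, there is $x\in\Lambda$ such that for all $i$ the reader on $\sigma$ returns $\hat x_i$ or $\bot$.

Note that $\Lambda$ is chosen before the seed, whereas $\sigma$ may depend on the seed.

**Lemma 3** *For every $k\le N$ there is a store for $k$-bit strings with at most $k\mu(N)^{O(1)}$ cells. Its symbols and seeds have $\lambda^{O(1)}$ bits. Its reader looks at $\mu(N)^{O(1)}$ cells, and can be constructed and run in time polynomial in $N$.*

*Proof* The construction is recursive. Storing a matrix by rows and columns shortens the strings, but it increases the number of candidates from $L$ to $L^{O(\lambda)}$. Hash values will bring that number back to $L$ at each level.

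*Hash values.* Apply Theorem 6 with $d=5\lambda$ and with $g$ the least power of two that is at least $20k\lambda$. Regard $x\in\{0,1\}^k$ as a polynomial with coefficients 0 and 1. For any set $M'$ of at most $L$ pairs,

$$\text{fewer than $L$ strings $x$ have }(y,h_y(x))\in M'\text{ for at least half of all }y\in\mathbb F. \tag{4}$$

Indeed, $L$ such strings would produce at most $L+gL/2<3gL/4$ distinct pairs, while Theorem 6 guarantees at least $3gL/4$.

Define

$$F(x)=\big(\hat x,\ (h_y(x))_{y\in\mathbb F}\big).$$

The field and the polynomial $\Phi$ can be constructed deterministically in polynomial time [24]. The hash values require at most $d$ modular squarings and $d$ evaluations at all $g$ points. Fast polynomial arithmetic [10, Chapters 8–10] therefore gives a circuit of size $k\lambda^{O(1)}$ for $F$. In particular, $F$ has at most $N^2$ output bits.

Let $\pi$ be the encoding that Lemma 2 gives for $F$. Its length is at most $k\lambda^{c_1}$, for an absolute integer constant $c_1$. Put $k_0=16\lambda^{2c_1}$. At all levels we use one symbol length, $\lambda^{O(1)}$, large enough to hold $k_0$ bits or a hash value. Shorter data is padded with zeros.

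*Base case.* If $k\le k_0$, a single cell holds $x$, and the reader encodes its first $k$ bits. For (S2), take $\Lambda$ to be the $k$-bit prefixes of the symbols in $M$, or $\{0^k\}$ if $M$ is empty. Every seed is good.

*Recursive encoding.* If $k>k_0$, put

$$\kappa=\big\lceil\sqrt{k\lambda^{c_1}}\,\big\rceil\le k^{3/4}.$$

Write $\pi(x)$, padded with zeros, as a $\kappa\times\kappa$ matrix $\Pi$. Replace each column by its codeword from Theorem 4 to obtain a $\hat\kappa\times\kappa$ matrix $\hat\Pi$.

The **pieces** are the $\kappa$ columns of $\Pi$ and the $\hat\kappa$ rows of $\hat\Pi$. Each has $\kappa$ bits and is placed in its own copy of the store for $\kappa$-bit strings. We add a **hash cell** for each $y\in\mathbb F$, holding $h_y(x)$. If the smaller store has $K'$ cells, then

$$K=(\kappa+\hat\kappa)K'+g. \tag{5}$$

*The reader.* Choose an integer $t=O(\lambda)$ with $NL^2(1-\delta_0/c_0)^t\le N^{-3}$, and put $u=5\lambda(t+1)$. Then

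$$N^2L^t2^{-u}\le N^{-3}. \tag{6}$$

The seed consists of the following independent uniform choices:

- one seed for the smaller store, shared by all pieces;
- row indices $\tau_1,\dots,\tau_t\in[\hat\kappa]$;
- random bits for $u$ runs of the decoder of Lemma 2;
- elements $y_1,\dots,y_u\in\mathbb F$.

To **probe** entry $(p,j)$ of $\Pi$, ask the store of column $j$ for bits $p,\tau_1,\dots,\tau_t$ of its codeword. Also ask the store of each row $\tau_a$ for bit $j$. The probe fails if any answer is $\bot$, or if the column's answer at some $\tau_a$ differs from the answer of row $\tau_a$. Otherwise it yields the column's answer at $p$.

To **decode** a bit of $F$, perform the $u$ runs of the decoder, using these probes. Decoding fails unless all probes succeed and all runs return the same bit.

On index $i$, the reader decodes the bit of $F$ that represents $\hat x_i$, and all the bits that represent $h_{y_1}(x),\dots,h_{y_u}(x)$. If nothing fails, and the decoded hash values equal the contents of the hash cells $y_1,\dots,y_u$, it returns the first decoded bit. Otherwise it returns $\bot$.

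The cells needed are determined by the seed and $i$. Property (S1) follows by induction.

*Proof of (S2).* Fix $M$. Let $\Lambda$ consist of $0^k$ and all strings $x$ for which at least half of the hash cell literals $(y,h_y(x))$ lie in $M$. By (4), $1\le|\Lambda|\le L$. By induction, the literals of $M$ on the cells of each piece determine a nonempty list of at most $L$ strings for that piece.

Given $\tau_1,\dots,\tau_t$, we define at most $L^t$ **candidates**. Choose a string $z_a$ from the list of row $\tau_a$, for each $a\in[t]$. Form a matrix whose column $j$ is the first member $v$ of that column's list with

$$\hat v_{\tau_a}=(z_a)_j\quad\text{for all }a\in[t],$$

or is zero if there is no such member. Removing the padding positions gives a candidate $\pi^*$, to which Lemma 2 associates a string $x(\pi^*)$. The candidates depend only on $M$ and the row indices.

Consider the following four events.

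1. The seed of the smaller store is good for every piece. This fails with probability at most $(\kappa+\hat\kappa)K'/N^3$.
2. In each column's list, the codewords of any two distinct members differ at some $\tau_a$. This fails with probability at most $\kappa L^2(1-\delta_0/c_0)^t\le N^{-3}$.
3. For no candidate $\pi^*$ and output index $j$ do all $u$ runs of the decoder on $\pi^*$ return $1-F(x(\pi^*))_j$. Conditional on the row indices, this fails with probability at most $N^2L^t2^{-u}\le N^{-3}$, by Lemma 2 and (6).
4. For every candidate with $x(\pi^*)\notin\Lambda$, some literal $(y_a,h_{y_a}(x(\pi^*)))$, with $a\in[u]$, lies outside $M$. Conditional on the row indices, this fails with probability at most $L^t2^{-u}\le N^{-3}$.

By (5) and $g\ge3$, all four hold with probability at least $1-K/N^3$. We show that the seed is then good.

Let $\sigma$ be any labeling within $M$. By event 1, each piece has a member of its list that explains all its answers other than $\bot$. Fix these members, and let $\pi^*$ be the candidate determined by those of rows $\tau_1,\dots,\tau_t$.

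If a probe in column $j$ succeeds, the codeword of that column's member agrees with the chosen rows at every $\tau_a$. By event 2, this member is column $j$ of the candidate's matrix. So every successful probe returns the corresponding bit of $\pi^*$. By event 3, every successfully decoded bit agrees with $F(x^*)$, where $x^*=x(\pi^*)$.

If $x^*\in\Lambda$, it is the string required by (S2). If $x^*\notin\Lambda$, event 4 shows that some sampled hash cell does not hold the hash value of $x^*$, because $\sigma$ is within $M$. The reader then returns $\bot$ on every index, and any member of $\Lambda$ will do.

*Size.* Since $\kappa\le k^{3/4}$, the recursion has $O(\log\log N)$ levels. From (5) and $\kappa^2\le4k\lambda^{c_1}$ we get

$$\frac Kk\le\lambda^{O(1)}\left(\frac{K'}\kappa+1\right).$$

Hence $K\le k\lambda^{O(\log\log N)}=k\mu(N)^{O(1)}$.

One call to the reader makes $\lambda^{O(1)}$ calls at the next level and looks at $u$ hash cells. So the total numbers of calls and of cells read are $\mu(N)^{O(1)}$, and the time is polynomial in $N$. Each level adds $\lambda^{O(1)}$ bits to the seed. □

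*Proof (of Theorem 2)* Regard $\varphi$ as a circuit of size $O(s)$, and apply Theorem 5 with $\delta=1/2$. The checker probes a string $x$ consisting of an assignment followed by a proof. We may assume that it always makes a probe, and that the length $N$ of $x$ satisfies $s\le N\le s(\log s)^{O(1)}$.

Take the store of Lemma 3 for $N$-bit strings, and add unused cells if there are fewer than $s$. The verifier chooses one seed for the store and, independently, random bits for $5\lambda+3$ runs of the checker. It answers each probe with the reader, which is possible because $x$ is a prefix of $\hat x$. It accepts if no answer is $\bot$ and every run accepts. Lemma 3 gives the size bounds, and (S1) gives property 1.

Suppose $\varphi$ is unsatisfiable and $|M|\le s^5\le L$. Take $\Lambda$ from (S2). Each fixed string passes a run of the checker with probability at most $1/2$. So the probability that some member of $\Lambda$ passes all the runs is at most $L2^{-(5\lambda+3)}=1/8$. The probability that the store's seed is not good is at most $K/N^3\le1/8$.

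Outside these two events, no labeling within $M$ is accepted, since its answers would agree with a member of $\Lambda$ that passes all the runs. □

## 4 Hardness Assuming Only P≠NP

Theorem 1 of [1] excludes the ratio $C\log n$ for some constant $C>0$. A standard product construction extends this to all constants.

**Theorem 7** *If P≠NP, then for every constant $C$, no polynomial time algorithm approximates **Uniform Cost Network Construction** within $C\log n$.*

*Proof* Write $\tau(H)$ for the optimum of a Hitting Set instance $H$. From a 3CNF formula $\varphi$ with $s$ clauses, known polynomial time reductions produce:

- A Hitting Set instance $H_0$ and an integer $a_0\ge1$, with $\tau(H_0)\le a_0$ if $\varphi$ is satisfiable and $\tau(H_0)\ge\gamma a_0\log s$ otherwise. Here $\gamma>0$ is a constant (Raz and Safra [23]).
- A Vertex Cover instance $G$ and an integer $a\ge1$, with $\tau(G)\le a$ if $\varphi$ is satisfiable and $\tau(G)\ge1.1a$ otherwise (Håstad [13]).

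For an instance $H$ on ground set $X$, define $G\otimes H$ on $V(G)\times X$. Its sets are

$$(\{v\}\times T)\cup(\{v'\}\times T'),$$

where $\{v,v'\}$ is an edge of $G$ and $T,T'$ are sets of $H$, possibly equal. A subset of $V(G)\times X$ hits all these sets exactly when the vertices whose fibers hit every set of $H$ form a vertex cover of $G$. Hence $\tau(G\otimes H)=\tau(G)\tau(H)$.

Let $H_j=G\otimes H_{j-1}$. For fixed $j$ this instance has polynomial size. Its ground set has $p\le s^{\beta(j+1)}$ elements, where $\beta$ does not depend on $j$. Its optimum is at most $a^ja_0$ if $\varphi$ is satisfiable, and at least $1.1^j\gamma a^ja_0\log s$ otherwise.

We finish with a variant of the replication argument of [1]. Take the $p$ ground elements and $p^2$ new vertices. Make every pair of ground elements a constraint. Also impose $\{v\}\cup T$ for every new vertex $v$ and every set $T$ of $H_j$.

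The pairs force a clique on the ground set. The other constraints then say exactly that the neighbors of each new vertex hit every set of $H_j$. Thus

$$\mathrm{OPT}=\binom p2+p^2\tau(H_j).$$

Since $n=p+p^2\le s^{3\beta(j+1)}$, the gap between the two cases is at least

$$\frac{1.1^j\gamma\log s}{2}\ge\frac{1.1^j\gamma}{6\beta(j+1)}\log n.$$

This exceeds $C\log n$ for a sufficiently large constant $j$. □

The next observation explains why the reduction in Section 2 takes superpolynomial time.

**Proposition 1** *Let $f(n)/\log n\to\infty$. Suppose a polynomial time reduction maps each 3CNF formula to an instance of **Uniform Cost Network Construction** and a number $k\ge1$, with $\mathrm{OPT}\le k$ if the formula is satisfiable and $\mathrm{OPT}>f(n)k$ otherwise. Then for every $\eta>0$, 3SAT with $s$ clauses can be decided in time $2^{O(s^\eta)}$.*

*Proof* The instance has $s^{O(1)}$ constraints, so the greedy algorithm of [1] has ratio at most $C\log s$ for some constant $C$. If $n\le s^{\eta/2}$, we try all edge sets. Otherwise $f(n)\ge C\log s$ for large $s$, and the formula is satisfiable exactly when the greedy solution has at most $Ck\log s$ edges. □

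## 5 Discussion and Open Problems

Under ETH, the approximability of Network Construction is governed by $\log r$ rather than $\log n$, and the greedy algorithm is within a factor $(\log n)^{O(\log\log n)}$ of the best possible ratio. We have not removed that factor. It arises in Lemma 3, where each of $O(\log\log n)$ levels costs a polylogarithmic factor. A verifier as in Theorem 2 with $s(\log s)^{O(1)}$ cells, reading $(\log s)^{O(1)}$ of them, would give hardness $n/(\log n)^{O(1)}$ by the same reduction.

It would also be interesting to know whether the ratio is exactly $\Theta(\log r)$ when $r=2^{n^\alpha}$ for fixed $\alpha<1$. On the algorithmic side, our bound leaves room for a polynomial time $o(n)$-approximation that works for every $r$.
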